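\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\def\Re{\mathop{\rm Re}}
\def\ran{\mathop{\rm ran}}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\one{{\bf 1}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Existence of $L_2$ and BIBO stability margins\\ for systems with fast-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems of retarded or neutral type whose delays vary independently, and at any speed, near positive nominal values. A finite $L_2$ gain from $(u,\dot u)$ to the state survives all sufficiently small variations if and only if two conditions hold on the invariant subspace generated by the inputs: the nominal system has no characteristic root in the closed right half-plane, and the norms of all products of the neutral coefficients have a finite sum. The same criterion governs BIBO stability when there is no root on the imaginary axis. This extends a theorem of Bonnet and Partington from retarded to neutral systems and supplies its converse. We also give an explicit lower bound for the margins, decide when $\dot u$ can be omitted, and treat a class of stable feedback controllers.
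\end{abstract}

\section{Introduction and notation}

A model with constant delays is usually an idealization of a system whose delays fluctuate. It is therefore natural to ask whether its input--output stability survives small fluctuations, that is, whether it has a positive \emph{margin}. Bonnet and Partington \cite{BP}, building on \cite{FG}, studied this question with no restriction on the speed of the fluctuations. Their main result \cite[Theorem 3.1]{BP} gives a stable retarded system a positive margin, both for BIBO stability and for the $L_2$ gain from $(u,\dot u)$ to the state. For neutral systems they treat BIBO stability only, under a condition which forces the neutral coefficients to satisfy $\sum_\ell\|A_{-\ell}\|<1/2$, however small the fluctuations are.

Many other sufficient conditions are known. For retarded systems we mention \cite{KR,SF,TTSP}. For neutral equations, persistence of stability under perturbation of the delays was studied by Gy\H{o}ri and Hartung \cite{GH}. Fridman \cite{F08} developed an input--output method for slowly varying neutral delays, and Berezansky and Braverman \cite{BB19,BB20} gave explicit tests for a neutral coefficient of norm less than one. Exact criteria are available for some related problems. The Hale--Silkowski theorem \cite[Chap.~9]{HVL} deals with constant perturbations of the delays of a difference equation, and \cite{CMS} extends it to variable coefficients. Difference equations with one variable delay are analysed in \cite{MM}. We know of no necessary and sufficient condition for the question raised in \cite{BP}.

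Theorem \ref{thm:main} gives one, for positive nominal delays that are perturbed independently and at any speed. It involves the characteristic function $\chi$ and a joint spectral radius $\rho$ of the neutral coefficients, both computed on the invariant subspace generated by the inputs. The $L_2$ margin is positive exactly when $\rho<1$ and $\chi$ has no zero in the closed right half-plane. The same holds for the BIBO margin if $\chi$ has no zero on the imaginary axis. The condition $\rho<1$ is necessary in all cases. It is weaker than $\sum_\ell\|A_{-\ell}\|<1$, but it can fail even when the difference part of the system is stable for every choice of constant delays. We also show that, for any fixed tolerances on the delays, robust $L_2$ stability implies robust BIBO stability.

Section \ref{sec:class} describes the systems and the notions of stability. The criteria are proved in Section \ref{sec:stab} and applied to feedback in Section \ref{sec:fb}. Section \ref{sec:ex} contains examples.

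\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. A \emph{signal} is an everywhere defined, locally bounded Borel function that vanishes for $t\le0$. Its $L_p$ norm is $\|f\|_p$, where $\|f\|_\infty$ means the supremum. We put $\|f\|_{H^1}^2=\|f\|_2^2+\|\dot f\|_2^2$, and $\|f\|_{W_p}$ is the $\ell_p$ norm of the sequence $(\sup_{i<t\le i+1}|f(t)|)_{i\ge0}$. Thus
\[
\|f\|_p\le\|f\|_{W_p},\qquad \|f\|_{W_\infty}=\|f\|_\infty,\qquad \|f\|_{W_2}\le\sqrt2\,\|f\|_{H^1}.
\]
The algebra $\cA$ consists of the kernels on $[0,\infty)$ made up of an integrable function and a summable series of point masses, and $\hat\cA$ is the set of their Laplace transforms. For a matrix $F$ over $\hat\cA$, the $L_\infty$ gain is denoted by $\|F\|_{BIBO}$. A convolution operator and its transfer function share the same symbol. The constant $C$ may change from line to line.

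\section{The class of systems studied}\label{sec:class}

As in \cite{BP}, the system starts at rest and obeys
\begin{align}
\dot x(t)+\sum_{\ell=1}^L A_{-\ell}\dot x(t-\gamma_\ell(t))
={}&Ax(t)+\sum_j A_jx(t-\tau_j(t))+\int_0^{\delta(t)}h(\theta)x(t-\theta)\,d\theta\nonumber\\
&+Bu(t)+\sum_k B_ku(t-\sigma_k(t)).\label{eq:sys}
\end{align}
Here $x(t)\in\CC^n$, the sums are finite, and $h$ is a scalar polynomial. We abbreviate (\ref{eq:sys}) to
\[
\cD\dot x=\cR x+\cB u .
\]
The delays are \emph{admissible} if they are Borel functions on $\RR$ with
\[
|\gamma_\ell-H_\ell|\le\eta_\ell,\qquad|\tau_j-h_j|\le\mu_j,\qquad|\delta-D|\le\epsilon,\qquad|\sigma_k-T_k|\le\nu_k .
\]
Throughout, each of the \emph{tolerances} $\eta_\ell,\mu_j,\epsilon,\nu_k$ is positive and smaller than the corresponding nominal delay. All delays therefore take values in an interval $[\underline H,\overline H]\subset(0,\infty)$. The operators with nominal delays are $\cD_0,\cR_0,\cB_0$.

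Put $\phi_\ell(t)=t-\gamma_\ell(t)$. For a word $\omega=\ell_1\cdots\ell_m$ of length $|\omega|=m$ in the letters $1,\dots,L$, let
\[
A_\omega=(-1)^mA_{-\ell_1}\cdots A_{-\ell_m},\qquad \phi_\omega=\phi_{\ell_m}\circ\dots\circ\phi_{\ell_1}.
\]
The empty word gives the identity in both cases. Then
\begin{equation}\label{eq:inv}
(\cD^{-1}g)(t)=\sum_\omega A_\omega\, g(\phi_\omega(t))
\end{equation}
for every signal $g$, and only words with $|\omega|\le t/\underline H$ contribute. In particular $|\cD^{-1}\cR x(t)|\le C_T\sup_{\theta\le t}|x(\theta)|$ for $t\le T$, uniformly in the delays. By Picard iteration, for each signal $w$ the equation
\begin{equation}\label{eq:int}
x(t)=\int_0^t\cD^{-1}(\cR x+w)(\theta)\,d\theta
\end{equation}
has a unique solution $x=\cG w$. We let $\dot x$ denote the integrand, so that $\cD\dot x=\cR x+w$ at every point.

A \emph{response} is a function $x=\cG\cB u$ with $u\in C_c^\infty(0,\infty)$ and admissible delays. If the delays are $C^\infty$, we call it a \emph{smooth response}. It is then a classical $C^\infty$ solution of (\ref{eq:sys}).

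Consider the inequalities
\begin{equation}\label{eq:gains}
\|x\|_\infty\le C\|u\|_\infty,\qquad \|x\|_2\le C\|u\|_{H^1},\qquad \|x\|_2\le C\|u\|_2 .
\end{equation}
For given tolerances, the system is \emph{robustly BIBO stable} if, for each choice of admissible $C^\infty$ delays, the first inequality holds for some $C$ and all $u\in C_c^\infty(0,\infty)$. The second inequality, which is the one used in \cite[Theorem 3.1]{BP}, defines \emph{robust $L_2$ stability} in the same way. The third defines \emph{robust strict $L_2$ stability}. The corresponding \emph{margin is positive} if the property holds for some tolerances.

These definitions are deliberately weak, which strengthens the necessary conditions. The following proposition lets us use discontinuous delays in the proofs.

\begin{proposition}\label{prop:borel}
1) On each bounded interval, every response is a uniform limit of smooth responses to the same input.

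\noindent 2) If one of the three robust stability properties holds, then its inequality in (\ref{eq:gains}) holds for all responses, with a single constant $C$.
\end{proposition}

\begin{proof}
1) Fix $T$, and let $\lambda_T$ be the sum of the images of Lebesgue measure on $[0,T]$ under the maps $\phi_\omega$ with $|\omega|\le T/\underline H$. This is a finite Borel measure. Given $\beta>0$, the theorems of Lusin and Tietze provide continuous admissible delays that agree with the given ones outside a Borel set $Z$ with $\lambda_T(Z)<\beta$.

For $t\in[0,T]$ outside a set of Lebesgue measure less than $\beta$, none of these points $\phi_\omega(t)$ lies in $Z$. For such $t$, formula (\ref{eq:inv}) shows that $\cD^{-1}(\cR x+\cB u)(t)$ is unaffected when the delays are replaced and $x$ is kept fixed. So $x$ satisfies the new equation (\ref{eq:int}) with an error $O(\beta)$. By Gronwall's inequality it is within $O(\beta)$ of the new solution on $[0,T]$.

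Finally, mollify the continuous delays. The integrand in (\ref{eq:int}) then changes by a uniformly small amount, because the state and the input are continuous, and Gronwall's inequality applies again.

2) Suppose that no single constant serves for all smooth delays. For each integer $i$ there are then smooth delays and an input $u_i$ for which the inequality with $C=i$ already fails when $x$ is restricted to some bounded interval. Place these stretches of the delays one after another, joining them by smooth convex combinations. The appropriate translate of $u_i$ finds the system at rest, so the resulting smooth delays have infinite gain. This is a contradiction. Part 1) extends the uniform inequality to all responses.
\end{proof}

Let $\cV$ be the smallest subspace of $\CC^n$ that contains the ranges of $B$ and the $B_k$ and is invariant under $A$, the $A_j$ and the $A_{-\ell}$. It has the same form as the reachable subspace of a switched system \cite{SGL}. Every solution of (\ref{eq:sys}) stays in $\cV$, which we suppose nonzero. \emph{From now on $A$, $A_j$ and $A_{-\ell}$ are restricted to $\cV$, and the forcing $w$ takes values in $\cV$.} Define
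\[
\chi(s)=\det\big(s\cD_0(s)-\cR_0(s)\big),\qquad
\Sigma_m=\sum_{|\omega|=m}\|A_\omega\|,\qquad
\rho=\lim_{m\to\infty}\Sigma_m^{1/m},\qquad
\Gamma=\sum_{m\ge0}\Sigma_m .
\]
The sequence $\Sigma_m$ is submultiplicative, so the limit exists and
\[
\rho<1\iff\Gamma<\infty\iff\Sigma_m<1\text{ for some }m .
\]
The number $\rho/L$ is known as the $1$-radius of the matrices $A_{-\ell}$; see \cite{Jia,Pro}. When $L=1$ it is the spectral radius. The standing hypothesis $\sum_\ell\|A_{-\ell}\|<1$ of \cite{BP} implies $\Sigma_1<1$. We do not assume it.

\section{Stability analysis}\label{sec:stab}

For given tolerances, we say that the system has \emph{fading memory} if there are $C,\alpha>0$ such that $x=\cG w$ satisfies
\[
|x(t)|+|\dot x(t)|\le C\sup_{\theta\le t}e^{-\alpha(t-\theta)}|w(\theta)|
\]
for all admissible delays and all signals $w$. Young's inequality for sequences then gives
\begin{equation}\label{eq:Wp}
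\|x\|_{W_p}+\|\dot x\|_{W_p}\le C\|w\|_{W_p}\qquad(1\le p\le\infty).
\end{equation}
The operators $\cR$ and $\cB$ are bounded in each $W_p$ norm, uniformly in the delays. Hence fading memory implies robust BIBO stability and robust $L_2$ stability, and the estimates hold for all admissible delays and all inputs of finite norm.

We start with a sufficient condition. Suppose that $\rho<1$ and that $\chi$ has no zero with $\Re s\ge0$. Set
\[
\Phi=\cD_0^{-1}\cR_0,\qquad E_0=(sI-\Phi)^{-1},\qquad E_1=sE_0=I+\Phi E_0,\qquad E_2=\Phi E_1 .
\]
By (\ref{eq:inv}), $\Phi$ has entries in $\hat\cA$ and is bounded and analytic in a half-plane $\Re s>-\alpha$ with $\alpha>0$. After decreasing $\alpha$, the function $E_0$ is analytic and $O(1/(1+|s|))$ there. By the Paley--Wiener theorem its kernel belongs to $e^{-\alpha t}L_2\subset L_1$. So $E_0,E_1,E_2$ have entries in $\hat\cA$. With $\bar h=\max_{|\theta-D|\le\epsilon}|h(\theta)|$, put
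\[
Q=\sum_\ell\eta_\ell\|A_{-\ell}E_2\|_{BIBO}+\sum_j\mu_j\|A_jE_1\|_{BIBO}+\epsilon\bar h\,\|E_0\|_{BIBO}.
\]
This quantity tends to zero with the tolerances.

\begin{proposition}\label{prop:margin}
Suppose that $\rho<1$ and that $\chi$ has no zero with $\Re s\ge0$. If $\Gamma Q<1$, then the system has fading memory, and
\[
\|\cG w\|_\infty\le\frac{\Gamma\,\|E_0\|_{BIBO}}{1-\Gamma Q}\,\|w\|_\infty .
\]
\end{proposition}

\begin{proof}
We combine the comparison with a nominal system used in \cite{BP,FG} with the inversion of $\cD$ used in \cite{BB19,BB20}. The aim is to make $\cD-\cD_0$ act on a Lipschitz function instead of on $\dot x$.

Let $x=\cG w$, $z=\Phi x$ and $e=\dot x-z$. Then $z$ is locally Lipschitz, $x=E_0e$, and almost everywhere $\dot x=E_1e$ and $\dot z=E_2e$. Since $\cD_0z=\cR_0x$, we have at every point
\[
\cD e=w+(\cR-\cR_0)x-(\cD-\cD_0)z .
\]
Take all norms over $[0,T]$. For $t\le T$,
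\[
\big|A_{-\ell}\big(z(t-\gamma_\ell(t))-z(t-H_\ell)\big)\big|\le\eta_\ell\|A_{-\ell}E_2\|_{BIBO}\|e\|_\infty .
\]
The terms of $(\cR-\cR_0)x$ are bounded in the same way by the other terms of $Q\|e\|_\infty$. By (\ref{eq:inv}), $\|e\|_\infty\le\Gamma(\|w\|_\infty+Q\|e\|_\infty)$. This proves the stated bound, and also
\begin{equation}\label{eq:sup}
\|x\|_\infty+\|\dot x\|_\infty\le C\|w\|_\infty ,
\end{equation}
with $C$ independent of $T$ and of the delays.

For small $\alpha>0$, the function $y=e^{\alpha t}x$ satisfies $y=\cG(e^{\alpha t}w+w')$, where $\|w'\|_\infty\le C\alpha(\|y\|_\infty+\|\dot y\|_\infty)$. Apply (\ref{eq:sup}) to $y$ and absorb the term $w'$ into the left-hand side. Evaluation at $t=T$ gives fading memory.
\end{proof}

The necessary conditions rest on the observation that a variation of the delays acts as an additional input. Fix $q\in(0,\underline H]$ such that every tolerance is at least $2q$.

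\begin{proposition}\label{prop:probe}
1) For any tolerances, the values of the smooth responses span $\cV$.

\noindent 2) Suppose that the system is robustly $L_2$ stable (and put $p=2$) or robustly BIBO stable (and put $p=\infty$). Then for each $T$ there is $C_T$ such that
\begin{equation}\label{eq:pulse}
\|\cG w\|_p\le C_T\|w\|_\infty
\end{equation}
for all admissible delays and all signals $w$ that vanish outside $(0,T]$. Every zero of $\chi$ has $\Re s<0$ if $p=2$, and $\Re s\le0$ if $p=\infty$.
\end{proposition}

\begin{proof}
Let $x$ be a smooth response to $u$, and let $0\le a\le b\le a+q$. Select one of the delays, and let $t_0$ be $a$ plus its nominal value. According as this delay is $\tau_j$, $\gamma_\ell$, $\sigma_k$ or $\delta$, define the \emph{probe} $v(t)$ to be
\[
A_j\big(x(b)-x(a)\big),\quad -A_{-\ell}\big(\dot x(b)-\dot x(a)\big),\quad B_k\big(u(b)-u(a)\big),\quad -\int_a^bh(t-\theta)x(\theta)\,d\theta .
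\]
Take any admissible delays and any Borel set $Z\subset(t_0,t_0+q]$. We claim that
\begin{equation}\label{eq:probe}
\cG(\one_Zv)=x_b-x_a ,
\end{equation}
where $x_a$ and $x_b$ are two responses to $u$.

The left-hand side does not depend on the delays at times $t\le t_0$, so we may take them there to be the delays that produce $x$. For $c\in\{a,b\}$, let $x_c$ be the response obtained when the selected delay is replaced by $t-c$ for $t\in Z$. This is admissible by the choice of $q$, and $x_c=x$ up to time $t_0$. The effect of the replacement can be moved to the right-hand side as a forcing term supported in $Z$. This term involves only values of $x$, $\dot x$ or $u$ up to time $t_0$. The two forcing terms differ by $\one_Zv$, which proves (\ref{eq:probe}).

1) Let $\cV_0\subset\cV$ be the span in question. It is also the span of the values of the derivatives of the smooth responses. By Proposition \ref{prop:borel} it contains the values of every response. Take $Z=(t_0,t_0+q]$ in (\ref{eq:probe}), divide by $t-t_0$, and let $t\downarrow t_0$. This gives $v(t_0)\in\cV_0$.

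Adding increments from time $0$, we see that $A_jx(t)$, $A_{-\ell}\dot x(t)$ and $B_ku(t)$ lie in $\cV_0$. So $\cV_0$ is invariant under the $A_j$ and $A_{-\ell}$, and contains each $\ran B_k$. Inputs that approximate an impulse show that $\ran B\subset\cV_0$. Equation (\ref{eq:sys}) now gives $Ax(t)\in\cV_0$. Hence $\cV_0=\cV$.

2) For a fixed probe, (\ref{eq:probe}) and Proposition \ref{prop:borel} bound $\|\cG(\one_Zv)\|_p$ uniformly in $Z$ and in the delays. A Borel function with values in $[0,1]$ is a uniformly convergent series $\sum_{i\ge1}2^{-i}\one_{Z_i}$. Therefore $\|\cG(cv)\|_p\le C\|c\|_\infty$ for every scalar signal $c$ that vanishes outside $(t_0,t_0+q]$. The class of admissible delays is invariant under translation, so we may move $t_0$ to any time we wish.

If $h=0$, the probes are constant, and by 1) they span
\[
\cW=\sum_jA_j\cV+\sum_\ell A_{-\ell}\cV+\sum_k\ran B_k .
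\]
If $h\ne0$, put $\cW=\cV$. In this case the vectors $v(t_0)$ of the fourth kind span $\cV$. Indeed, their derivatives with respect to $b$ are $-h(D+a-b)x(b)$, and $h$ has finitely many zeros.

In either case, finitely many translated probes form a continuously varying basis of $\cW$ on a common short closed interval. Cutting $(0,T]$ into short intervals and expanding in this basis proves (\ref{eq:pulse}) for $\cW$-valued $w$.

It remains to treat general $w$ when $h=0$. The smallest $A$-invariant subspace containing $\cW+\ran B$ is also invariant under the $A_j$ and $A_{-\ell}$, so it is $\cV$. By Kalman's controllability criterion, the solution of
\[
\dot z=Az+w+Bu+w_0,\qquad z(0)=0,
\]
can be steered to $z(T+1)=0$ by controls $u,w_0\in C_c^\infty(T,T+1)$ that depend linearly on $z(T)$, with $w_0$ taking values in $\cW$. Then $z$ has compact support and
\[
\cD\dot z-\cR z=w+\cB u+w_1 ,
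\]
where $w_1$ is $\cW$-valued, vanishes after time $T+1+\overline H$, and is bounded by $C_T\|w\|_\infty$. Thus $\cG w=z-\cG\cB u-\cG w_1$ satisfies (\ref{eq:pulse}).

Finally, suppose that $\chi(s_0)=0$. The homogeneous nominal equation has a solution $e^{s_0t}\xi$ with $0\ne\xi\in\cV$. Multiply it by a smooth function equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The product is $\cG w$ for the nominal delays and a compactly supported $w$, so it lies in $L_p$. This gives the assertion about $\Re s_0$.
\end{proof}

\subsection{Systems of retarded type}

When all the $A_{-\ell}$ vanish, we have $\rho=0$ and $\Gamma=1$, and the two propositions already give a criterion.

\begin{theorem}\label{thm:ret}
Suppose that $A_{-\ell}=0$ for all $\ell$.

\noindent 1) The $L_2$ margin is positive if and only if $\chi$ has no zero with $\Re s\ge0$. In that case $Q<1$ implies both robust $L_2$ stability and robust BIBO stability.

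\noindent 2) If $\chi$ has a zero with $\Re s>0$, then the BIBO margin is not positive.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{prop:margin}, and necessity is Proposition \ref{prop:probe}.
\end{proof}

\begin{remark}
The two hypotheses of \cite[Theorem 3.1(1)]{BP} amount to
\[
M_\infty^d\sum_j\mu_j\|A_j\|+M_\infty\,\epsilon\|h\|_\infty<1,
\]
where $M_\infty$ and $M_\infty^d$ are the BIBO gains of $E_0$ and $E_1$ computed on all of $\CC^n$. They therefore imply $Q<1$. The condition $Q<1$ gives a lower bound for the margins, and we do not claim that this bound is optimal.
\end{remark}

\subsection{The general neutral case}

The main step is to show that $\rho<1$ is necessary. The proof has to exclude $\rho=1$ as well, using only smooth inputs that enter through $\cB$ and observing only $x$.

\begin{proposition}\label{prop:rho}
If the BIBO margin or the $L_2$ margin is positive, then $\rho<1$.
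\end{proposition}

\begin{proof}
Fix tolerances for which the system is robustly stable. By Proposition \ref{prop:borel}, all responses satisfy $\|x\|_p\le C\|u\|_*$. Here $p=\infty$ and $\|u\|_*=\|u\|_\infty$, or else $p=2$ and $\|u\|_*=\|u\|_{H^1}$.

Choose integers $d_\ell\ge1$ with $|d_\ell q-H_\ell|\le q$, and let $d_\omega$ be the sum of the $d_\ell$ over the letters of $\omega$. Call the intervals $I_i=(iq,(i+1)q)$, $i\in\mathbb Z$, \emph{cells}. Since $2q\le\eta_\ell$, an admissible $\phi_\ell$ may send any point of $I_i$ to any point of $I_{i-d_\ell}$.

\medskip\noindent\emph{Step 1: an inequality for one response.}
Let $x$ be a smooth response to $u$, and put $g=\cR x+\cB u$. Let $N\ge1$, and for each nonempty word take a point $t_\omega\in I_{N-d_\omega}$. Only finitely many of these points are positive. We claim that
\begin{equation}\label{eq:tree}
\Big|\sum_{|\omega|\ge1}A_\omega\, g(t_\omega)\Big|\le C\|u\|_* ,
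\end{equation}
with $C$ independent of the response, of $N$ and of the points.

Since $g$ is continuous, we may assume that the $t_\omega$ are distinct and that none is an atom of the measure $\lambda_{Nq}$ from the proof of Proposition \ref{prop:borel}. Modify the delays by setting
\[
\phi_\ell(t_\omega)=t_{\omega\ell}\quad(|\omega|\ge1),\qquad \phi_\ell(t)=t_\ell\quad(t\in I_N),
\]
and by giving all the other delays their nominal values on $I_N$. Let $\tilde x$ be the new response to $u$.

For almost every $t\in[0,Nq]$, none of the original positive iterates $\phi_{\omega'}(t)$ is one of the points $t_\omega$. So $x$ still solves (\ref{eq:int}) on $[0,Nq]$, and $\tilde x=x$ there. The function $g$ does not involve the $\gamma_\ell$ directly, so it too is unchanged at every point up to time $Nq$. By (\ref{eq:inv}),
\[
\dot{\tilde x}(t)=\cR_0\tilde x(t)+\cB_0u(t)+\sum_{|\omega|\ge1}A_\omega\, g(t_\omega)\qquad(t\in I_N).
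\]
Multiply by $\zeta(t-Nq)$, where $\zeta\in C_c^\infty(0,q)$ is fixed and has integral $1$, and integrate by parts. The sum is then bounded by $C(\|\tilde x\|_p+\|u\|_p)$, which proves (\ref{eq:tree}).

Now take a second family $t'_\omega\in I_{N-d_\omega}$. In (\ref{eq:tree}) we may choose between $t_\omega$ and $t'_\omega$ separately for each word. Subtracting complementary choices bounds $|\sum_\omega\pm A_\omega(g(t_\omega)-g(t'_\omega))|$ for all signs. Choosing the signs to suit each real coordinate in turn gives
\begin{equation}\label{eq:width}
\sum_{|\omega|\ge1}\big|A_\omega\big(g(t_\omega)-g(t'_\omega)\big)\big|\le C\|u\|_* .
\end{equation}

\medskip\noindent\emph{Step 2: repetition with random signs.}
Let
\[
\cS=\Big\{v\in\cV:\ \sum_{|\omega|\le m}|A_\omega v|=O(\sqrt m)\text{ as }m\to\infty\Big\}.
\]
This is a subspace, and it is invariant under every $A_{-\ell}$. Let $x^0$ be a smooth response to $u^0$, put $g^0=\cR x^0+\cB u^0$, and let $a,b$ lie in one cell $I_{i_0}$ with $i_0\ge0$. We show that $v=g^0(a)-g^0(b)$ belongs to $\cS$.

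Choose an integer $P>i_0+1$ such that $P\ge\max_\ell d_\ell$ and $u^0$ is supported in $(0,Pq)$. Keeping the delays on $[0,(i_0+1)q]$, make them smooth, admissible and periodic with period $Pq$. This does not alter $v$. For independent uniformly distributed signs $\varsigma_i$, consider the input
\[
u(t)=\sum_{i=0}^{m-1}\varsigma_i\,u^0(t-iPq),\qquad\text{for which}\qquad g(t)=\sum_{i=0}^{m-1}\varsigma_i\,g^0(t-iPq).
\]
The summands of $u$ have disjoint supports, so $\|u\|_*\le\sqrt m\,\|u^0\|_*$. For $0\le i<m$, the vector $v_i=g(a+iPq)-g(b+iPq)$ is $\varsigma_iv$ plus a term independent of $\varsigma_i$. By the triangle inequality, the expectation of $|A_\omega v_i|$ is at least $|A_\omega v|$.

Apply (\ref{eq:width}) as follows. If $N-d_\omega=i_0+iP$ with $0\le i<m$, take $t_\omega=a+iPq$ and $t'_\omega=b+iPq$. For all other words take $t_\omega=t'_\omega$. Taking expectations,
\[
\sum_{i=0}^{m-1}\ \sum_{|\omega|\ge1,\ d_\omega=N-i_0-iP}|A_\omega v|\le C\sqrt m\,\|u^0\|_* .
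\]
Add these inequalities for $N=i_0+(m-1)P+r$, $r=1,\dots,P$. Every word with $1\le d_\omega\le mP$ then occurs, and this includes every word with $1\le|\omega|\le m$. Since $P$ and $u^0$ do not depend on $m$, we get $v\in\cS$.

\medskip\noindent\emph{Step 3: conclusion.}
The function $g^0$ is continuous and vanishes at $0$, and by Step 2 it is constant modulo $\cS$ on each cell. So it takes values in $\cS$. By (\ref{eq:inv}) the same holds for $\dot x^0$, and hence for $x^0$. Part 1) of Proposition \ref{prop:probe} now gives $\cS=\cV$. Applying the definition of $\cS$ to a basis, we obtain $\Sigma_1+\dots+\Sigma_m=O(\sqrt m)$. Some $\Sigma_m$ is therefore less than $1$, so $\rho<1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the system (\ref{eq:sys}), with positive nominal delays, and with $\chi$ and $\rho$ computed on $\cV$.

\noindent 1) The $L_2$ margin is positive if and only if
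\begin{equation}\label{eq:crit}
\rho<1\qquad\text{and}\qquad\chi(s)\ne0\ \text{ for }\Re s\ge0 .
\end{equation}

\noindent 2) If (\ref{eq:crit}) holds, the BIBO margin is positive. If the BIBO margin is positive, then $\rho<1$ and $\chi(s)\ne0$ for $\Re s>0$. Thus, when $\chi$ has no zero on the imaginary axis, (\ref{eq:crit}) is necessary and sufficient for a positive BIBO margin.

\noindent 3) The strict $L_2$ margin is positive if and only if (\ref{eq:crit}) holds, $B_k=0$ for all $k$, and $A_{-\ell}B=0$ for all $\ell$.

\noindent In each sufficiency statement, any tolerances with $\Gamma Q<1$ may be used.
\end{theorem}

\begin{proof}
Parts 1) and 2) follow from Propositions \ref{prop:margin}, \ref{prop:probe} and \ref{prop:rho}.

3) Suppose that the conditions hold and that $\Gamma Q<1$. Let $\dot z=-z+Bu$ with $z(0)=0$. Then $\dot z$ takes values in $\ran B$, so $\cD\dot z=\dot z$ and $x=z+\cG(\cR z+z)$. Since $\|z\|_{W_2}\le C\|u\|_2$, inequality (\ref{eq:Wp}) gives $\|x\|_2\le C\|u\|_2$.

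Conversely, robust strict $L_2$ stability implies robust $L_2$ stability, and hence (\ref{eq:crit}). Use (\ref{eq:probe}) with a constant probe $v$, nominal delays and $Z=(t_0,t_0+q]$. The linear map $v\mapsto\cG(\one_Zv)$ is injective on the finite-dimensional space $\cV$, and up to translation it does not depend on $t_0$. Proposition \ref{prop:borel} therefore gives $|v|\le C\|u\|_2$, with $C$ independent of the probe.

Take $a=0$, and let $u$ be supported in $(0,2b)$, with $u(b)=u_0$ and $\|u\|_\infty=|u_0|$. As $b\to0$ we have $\|u\|_2\to0$ and $\dot x(b)\to Bu_0$. The probes $B_ku(b)$ and $-A_{-\ell}\dot x(b)$ must tend to zero, so $B_ku_0=0$ and $A_{-\ell}Bu_0=0$ for every $u_0$.
\end{proof}

The theorem leaves the BIBO margin undecided in just one situation: $\rho<1$, and $\chi$ has zeros on the imaginary axis but none to the right of it. The next result does not require the tolerances to be small.

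\begin{theorem}\label{thm:fixed}
For any positive tolerances smaller than the nominal delays, the system is robustly $L_2$ stable if and only if it has fading memory. In particular, robust $L_2$ stability implies robust BIBO stability for the same tolerances.
\end{theorem}

\begin{proof}
Assume robust $L_2$ stability; the converse was noted after (\ref{eq:Wp}). By Proposition \ref{prop:rho}, $\rho<1$. Since $\|g\circ\phi_\omega\|_{W_2}\le C(1+|\omega|)\|g\|_{W_2}$, the operator $\cD^{-1}$ is uniformly bounded in the $W_2$ norm. For $x=\cG w$ and $0<\beta\le1$, with norms taken over $[0,T]$ for an integer $T$, we thus have
\[
\|\dot x\|_{W_2}\le C\big(\|x\|_{W_2}+\|w\|_{W_2}\big),\qquad
\|x\|_{W_2}\le\beta\|\dot x\|_{W_2}+\beta^{-1/2}\|x\|_2 .
\]
The second inequality follows by comparing $x(t)$ with its mean over an interval of length $\beta$. Put $\Lambda=\overline H+1$, and let $w$ vanish outside $(0,\Lambda]$. Taking $\beta$ small and using (\ref{eq:pulse}), we obtain
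\begin{equation}\label{eq:datko}
\|x\|_{W_2}+\|\dot x\|_{W_2}\le C\|w\|_\infty .
\end{equation}

We finish with an argument of the type introduced by Datko \cite{Dat}. Fix a smooth function $\kappa$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. For $t_1\ge\Lambda$ we have $\kappa(\cdot-t_1)x=\cG w'$, where $w'$ vanishes outside $(t_1,t_1+\Lambda]$ and
\[
\|w'\|_\infty\le C\sup_{t_1\le t\le t_1+\Lambda}\big(|x(t)|+|\dot x(t)|\big).
\]
By (\ref{eq:datko}) there is $T_*$, independent of $w$ and of the delays, such that some $t_1\in[\Lambda,T_*]$ gives $\|w'\|_\infty\le\frac12\|w\|_\infty$. Repeat this with $w'$ in place of $w$, and so on. Applying (\ref{eq:datko}) at each stage yields
\[
|x(t)|+|\dot x(t)|\le C\,2^{-t/T_*}\|w\|_\infty .
\]
A general signal is a sum of pieces of length $\Lambda$. Adding their contributions gives fading memory for any $\alpha<(\log2)/T_*$.
\end{proof}

\begin{remark}
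The delays in Proposition \ref{prop:rho} need not preserve the order of events. Suppose, however, that $\ran B=\cV$ and all the $B_k$ vanish. If $\rho\ge1$, then for any tolerances the BIBO gain is infinite for some smooth delays with $\dot\gamma_\ell<1$, the other delays being nominal.

To see this, consider the delays for which $\phi_\ell$ maps each $I_i$ onto $I_{i-d_\ell}$ by an increasing diffeomorphism that is a translation near the endpoints. Such delays can be joined cell by cell. If each had finite gain, the gains would be uniformly bounded, as in Proposition \ref{prop:borel}.

In coordinates relative to the cells, let $\phi_1,\dots,\phi_L$ be fixed maps sending the middle third into $L$ disjoint subintervals of the middle third. Let $t_\omega$ be the image of the midpoint of $I_N$ under $\phi_\omega$. These points are distinct. Indeed, if two different words have the same $d_\omega$, neither is a terminal segment of the other, and after their common ending is removed they end in different letters.

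Choose a smooth $g$ with $|g|\le1$ and with arbitrary values in the unit ball at the positive points $t_\omega$, $|\omega|\ge1$. Make its support so small that $x=\int\cD^{-1}g$ satisfies $|\cR_0x|\le1$ on $[0,Nq]$. On that interval $x$ is the response to an input with $Bu=g-\cR_0x$ and $\|u\|_\infty\le C$. On $I_N$, change $\phi_\ell$ so that it sends the support of $\zeta(\cdot-Nq)$ arbitrarily close to $t_\ell$. The integration in Step 1 gives $|\sum_{|\omega|\ge1} A_\omega g(t_\omega)|\le C$, with $C$ independent of $N$ and of the chosen values. Hence $\Gamma<\infty$, a contradiction.
\end{remark}

\section{Stabilization properties}\label{sec:fb}

Following \cite{BP}, we close the loop by $u=\cK*x+r$ and study the map from $r$ to $x$. We assume that the kernel $\cK$ of the controller $K$ has an exponential moment, that is, $e^{\alpha t}\cK$ has entries in $\cA$ for some $\alpha>0$. This includes all stable proper rational controllers. The state still lies in $\cV$, and $\rho$ keeps its open-loop meaning.

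\begin{theorem}
Let $K$ be such a controller.

\noindent 1) If $\rho\ge1$, then the closed loop has neither a positive BIBO margin nor a positive $L_2$ margin.

\noindent 2) Suppose that $\rho<1$ and that $\det(s\cD_0-\cR_0-\cB_0K)$, computed on $\cV$, has no zero with $\Re s\ge0$. Form $E_0,E_1,E_2$ and $Q$ with $\cR_0+\cB_0K$ in place of $\cR_0$. Then the closed loop is robustly BIBO stable and robustly $L_2$ stable whenever
\[
\Gamma\Big(Q+\sum_k\nu_k\|B_kKE_1\|_{BIBO}\Big)<1 .
\]
\end{theorem}

\begin{proof}
The closed loop is $\cD\dot x=(\cR+\cB K)x+\cB r$.

1) The operator $\cR+\cB K$ is causal and uniformly bounded in the supremum norm. For continuous $x$, its value at time $t$ depends only on the delays at time $t$, and does so continuously. It commutes with simultaneous translation of $x$ and the delays, and its nominal version is bounded on $L_2$. These are the only properties of $\cR$ used in the proofs of Propositions \ref{prop:borel} and \ref{prop:rho}, apart from the fact that the smooth responses span $\cV$.

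That fact remains true. On a bounded interval, each smooth open-loop response is a closed-loop response, with $r=u-\cK*x$ cut off at a later time. So a positive margin implies $\rho<1$.

2) The exponential moment ensures, as before, that $E_0,E_1,E_2$ have entries in $\hat\cA$. In the proof of Proposition \ref{prop:margin}, the expression for $\cD e$ acquires the term $(\cB-\cB_0)Kx$. This is bounded by $\sum_k\nu_k\|B_kKE_1\|_{BIBO}\|e\|_\infty$. The final step of that proof is unchanged, because $(e^{\alpha t}-1)\cK$ has total variation $O(\alpha)$ as $\alpha\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

We begin with the scalar neutral system
\[
\dot x(t)+a\dot x(t-\gamma(t))=-x(t)-ax(t-\tau(t))+u(t),
\]
where $|\gamma-H|\le\eta$ and $|\tau-H|\le\mu$. Here $\rho=|a|$, so neither margin is positive if $|a|\ge1$. For $|a|<1$ we have $\Gamma=1/(1-|a|)$, $\Phi=-1$ and $E_1=-E_2=s/(s+1)$, whose BIBO gain is $2$. Both kinds of stability therefore hold if
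\[
2|a|(\eta+\mu)<1-|a| .
\]
By comparison, \cite[Theorem 3.2]{BP} needs $2|a|M_\infty^d<1$. The point masses in the nominal kernel give $M^d_\infty\ge1/(1-|a|)$, so that theorem requires $|a|<1/3$.

Next take $L=2$, $B=I$, $A=-I$, $A_\ell=-A_{-\ell}$ and $h_\ell=H_\ell$, with no distributed or input delays, and let
\[
A_{-1}=a\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
A_{-2}=a\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix}.
\]
Every linear combination of these matrices is nilpotent. Thus $\det\cD_0\equiv1$ for all constant delays, and $\chi(s)=(s+1)^3$ for every $a$. On the other hand, for $a\neq0$, the words of length $m$ that do not annihilate a given basis vector correspond to the walks of length $m$ from one vertex of a path with three vertices. Their number is comparable to $2^{m/2}$, so $\rho=\sqrt2\,|a|$. Each of the BIBO and $L_2$ margins is positive exactly when $|a|<1/\sqrt2$. The hypothesis $\sum_\ell\|A_{-\ell}\|<1$ covers only $|a|<1/2$.

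If instead we use
\[
A_{-1}=a\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad A_{-2}=a\begin{pmatrix}0&0\\1&-1\end{pmatrix},
\]
then every product of length $m\ge1$ has norm $\sqrt2\,|a|^m$. So $\rho=2|a|$, and the margins are positive exactly when $|a|<1/2$. For smooth delays with $\dot\gamma_\ell\le c<1$, a change of variables bounds the $L_2$ norm of $\cD-I$ by $|a|\sqrt{2/(1-c)}$. Hence, for $1/2\le|a|<1/\sqrt2$, the difference part is a strict $L_2$ contraction under sufficiently slow variations, and yet arbitrarily small fast variations destroy both kinds of stability.

Finally, consider the retarded system
\begin{align*}
\dot x_1(t)&=-x_1(t)+u(t),& \dot x_2(t)&=-x_2(t)+x_1(t-\tau(t)),\\
\dot x_3(t)&=-x_3(t)+x_1(t),& \dot x_4(t)&=x_4(t)+x_2(t)-x_3(t-\tau(t)).
\end{align*}
For every constant $\tau$ we have $x_2(t)=x_3(t-\tau)$, so $x_4=0$ and the system is BIBO and $L_2$ stable. But $\cV=\CC^4$ and $\chi(s)=(s+1)^3(s-1)$. By Theorem \ref{thm:ret}, neither margin is positive at any nominal delay $h_1>0$. The condition on $\chi$ therefore cannot be replaced by stability of the transfer function from $u$ to $x$.

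\end{document}
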